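# Error Growth in Nearly Equivalent Network Flow Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

When arc costs are non-negative, successive shortest paths, Out-of-Kilter, and Big-M Simplex with the standard pivot rule make the same augmentations up to ties, and their first flow of the required value $v$ is optimal. We ask what remains of this when each choice may miss the cheapest by $\varepsilon$. With $n$ nodes and $m$ arcs, the cost of that first flow exceeds the optimum by at most

- $\varepsilon v$ for successive shortest paths,
- $2(n-1)\varepsilon v$ for Out-of-Kilter (Primal-Dual),
- $m\,n^{m/2+1}\varepsilon v$ for Big-M Simplex.

Our main result is that the last bound is tight up to the constant in the exponent. With parallel arcs allowed, $m$ large and $6\le n\le m$, the excess can be $n^{\Omega(m)}\varepsilon v$ even if only the first pivot is inexact. The same growth occurs with exact pivots and one arc of cost $-\varepsilon$. On other networks, a first pivot within a factor $1+2^{-\Omega(m)}$ of the cheapest leads to a flow costing $\Omega(m)$ times the optimum.

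## INTRODUCTION

Zadeh [12] showed that several classical methods for minimum cost flow coincide, apart from ties, when costs are non-negative. From a Big-M start, Simplex with the standard (most negative) rule repeats three steps:

1. Enter the cheapest arc across the cut determined by the basis.
2. Send flow along the path which this arc completes.
3. Remove a blocked arc, obtaining a new cut.

Every augmenting path is a shortest one, so the flow is optimal when the artificial arc empties.

Zadeh also observed that in practice it is better to settle for a cheap arc. This creates negative cycles, but he suggested that later augmentations may well block them. We ask whether later augmentations can instead make them worse, and by how much.

Call the cost of the first flow of value $v$, less the optimal cost, the *loss*. Simplex can remove the loss by further pivots. The loss measures how far the method has strayed from the shortest path method by the time it becomes feasible.

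Out-of-Kilter stores its node numbers and only raises them, and an error stays the size it was. Simplex derives its node numbers from the basis. When it corrects an old error it lowers some of them, and in doing so it can copy that error or add it to another. We show that the worst ratio of the loss to $\varepsilon v$ is $n^{\Theta(m)}$. One mistake is enough, since the standard rule does all of the amplifying.

The upper bound follows from Farkas' lemma. For the lower bound we first steer Simplex on six nodes, so that a fixed number of new arcs multiplies the error by a constant. We then imitate $N$ suitable parallel arcs by a network with far fewer arcs. The costs in these examples are very large compared with $\varepsilon$. This is unavoidable, since the loss is at most $2(n-1)v$ times the largest absolute cost.

Tolerances in pivot selection are an old subject. Harris [4] introduced one into the ratio test, and Gill, Murray, Saunders and Wright [3] deal with the backward steps it can cause. Ogryczak [8] showed that in floating point arithmetic the simplex method need not solve a nearby problem. Here the arithmetic is exact and every basis is unimodular, and only the choice of arc is approximate. Our bound for Out-of-Kilter is the familiar argument from approximate complementary slackness (see [10]) and is included for contrast. We know of no earlier estimate of the loss for Simplex.

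The problem throughout is

$$\text{minimize } \sum_e d_e f_e \quad\text{over } s\text{-}t \text{ flows } f \text{ of value } v \text{ with } 0\le f_e\le c_e .$$

Parallel arcs are allowed and loops are not. We assume that the problem is feasible and that no directed cycle has negative cost.

## Pivots and Prices

The *augmentation network* $\mathcal N^f$ contains every arc that is not full and, at the opposite cost, the reversal of every arc that is not empty.

The Big-M start has an artificial arc of cost $M$ from $s$ to each other node. The one to $t$ carries $v$, and all other flows are zero. The real arcs of a basis form a tree on a set $S$ containing $s$, a tree containing $t$, and some isolated nodes which have not yet been reached. We call $t$ and these isolated nodes *roots*.

A *cut arc* is an arc of $\mathcal N^f$ leaving $S$. Together with basic arcs it forms a path from $s$ to a root, and the cost of this path is its *price*. The simplex cost coefficient of a cut arc is its price minus $M$, and no other coefficient contains $-M$. For large $M$ the standard rule therefore enters a cut arc of least price.

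If the root is $t$, flow is sent along the path until the value reaches $v$ or an arc is blocked. A blocked arc leaves the basis, and it may be the entering arc. If the root is not $t$, its artificial arc leaves and no flow moves. A cut arc exists as long as the value is below $v$.

**Definition:** A *run* is a sequence of such pivots which begins at the Big-M start and ends when the value reaches $v$. It has *error* $\varepsilon$ if no arc of the network costs less than $-\varepsilon$ and each entering arc has a price within $\varepsilon$ of the least.

Ties for the leaving arc may be broken in any way that avoids cycling, for example as in [1].

## Node Numbers and Modified Costs

Let $\lambda$ be the price of the latest pivot, with $\lambda=0$ at the start. The *modified cost* of $(i,j)$ is $\pi_i+d_{ij}-\pi_j$. Following [12], we choose the node numbers so that $\pi_s=0$, every root has number $\lambda$, and every real basic arc has modified cost zero. The modified cost of a cut arc is then its price minus $\lambda$.

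**Observation 1:** Suppose a flow $f$ of value $v$ is built from zero by augmentations along simple paths, and every arc of $\mathcal N^f$ has modified cost at least $-V$ for some node numbers, where $V\ge0$. Then the loss is at most $2(n-1)Vv$.

To see this, take an optimal flow $f^*$ without cycles. Both $\|f\|_1$ and $\|f^*\|_1$ are at most $(n-1)v$. The difference $f^*-f$ is a circulation in $\mathcal N^f$, so its cost equals its modified cost, which is at least $-V\|f^*-f\|_1$.

**Lemma 1:** In a run with error $\varepsilon$, suppose that $\lambda$ has fallen $k$ times, by a total of $D$. Then every arc of $\mathcal N^f$ has modified cost at least $-(\varepsilon+D)$, and $\varepsilon+D\le 2^k\varepsilon$.

**Proof:** This holds at the start, where all node numbers are zero. Let the entering arc have modified cost $\Delta$. The pivot adds $\Delta$ to $\lambda$ and to the numbers of the nodes outside $S$. Afterwards the former cut arcs have modified cost at least $-\varepsilon$. The modified costs of arcs entering $S$ change by $\Delta$, and the others do not change. Arcs which are new in $\mathcal N^f$ have modified cost zero. This proves the first assertion by induction. It also gives $\Delta\ge-(\varepsilon+D)$, so a fall at most doubles $\varepsilon+D$. ⊠

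**Comment:** With $\varepsilon=0$ this is Zadeh's theorem that there is no loss. It also shows that the loss is small if the price never falls.

## The Path Method and Out-of-Kilter

By the *path method with error* $\varepsilon$ we mean repeated augmentation along a simple path whose cost is within $\varepsilon$ of the cheapest simple augmenting path.

*Out-of-Kilter with error* $\varepsilon$ starts with zero flow and zero node numbers. It augments along simple paths whose arcs have modified cost at most zero. When no such path reaches $t$, it raises the numbers of the unreached nodes. The increase is the least modified cost across the cut, plus at most $\varepsilon$.

**Theorem 1:** If no arc costs less than $-\varepsilon$, the first method loses at most $\varepsilon v$ and the second at most $2(n-1)\varepsilon v$.

**Proof:** Let $C(y)$ be the optimal cost for value $y$, so that $C(0)=0$. Suppose the path method is about to add $\delta$ to a flow $f$ of value $y$, and let $g$ be optimal for $y+\delta$. Decompose $g-f$ into cycles and simple $s$-$t$ paths of $\mathcal N^f$, the paths having total weight $\delta$. Adding only the cycles to $f$ gives a feasible flow of value $y$, which costs at least $C(y)$. Hence the paths together cost at most $C(y+\delta)-C(y)$, and the augmentation costs at most this plus $\varepsilon\delta$. Summing gives the first bound.

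In the second method all modified costs in $\mathcal N^f$ stay at least $-\varepsilon$. An increase in node numbers lowers only those across the cut, and not below $-\varepsilon$. An augmentation creates only arcs of non-negative modified cost. Observation 1 now applies. ⊠

## An Upper Bound for Simplex

A run may have exponentially many pivots [11], so Lemma 1 does not give a singly exponential bound. We argue instead as in Hoffman's error bound [6].

**Theorem 2:** A run with error $\varepsilon$ loses at most $m\,n^{m/2+1}\varepsilon v$.

**Proof:** Fix the sequence of bases. The statement that it has error $\varepsilon$ is a system of inequalities $\alpha\cdot d\ge-\varepsilon$. Each $\alpha$ is a unit vector or the difference of the signed incidence vectors of two competing paths. These paths cross any common basic arc in the same direction, and there are at most $n-2$ real basic arcs. Thus $\alpha$ has at most $n$ non-zero entries, all $\pm1$.

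Let $z$ be the signed incidence vector of a simple cycle in the final $\mathcal N^f$. If $\alpha\cdot d'\ge0$ for all $\alpha$, then the same bases form a run with error zero for the costs $d'$, and $z\cdot d'\ge0$ by Lemma 1. By the theorems of Farkas and Carathéodory, $z$ is a non-negative combination of at most $m$ linearly independent vectors $\alpha$. By Cramer's rule and Hadamard's inequality, each coefficient is at most $n^{m/2}$. Therefore $z\cdot d\ge-m\,n^{m/2}\varepsilon$.

With $f^*$ as in Observation 1, $f^*-f$ is a sum of such cycles of total weight at most $\|f^*-f\|_1/2\le nv$. ⊠

## Steering the Simplex Method

We will prescribe how the node numbers are to move and then build a network which makes them do so. Nodes other than $s$ and $t$ are *inner nodes*. Some pairs of inner nodes are joined by a *link*, an arc of cost 0 and capacity 2. The other arcs have the form $(s,j)$ or $(j,t)$ and are called *timing arcs*.

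Think of $\lambda$ as time and of $\pi_j$ as the *height* of $j$. An inner node is either *resting* or *rising* at unit speed. Each link points in one direction, which may change. A link $i\to j$ is *stale* if $\pi_i<\pi_j$, and $\pi_j-\pi_i$ is then its *gap*.

A *script* begins with all inner nodes resting at distinct positive heights smaller than $\lambda$. It has four kinds of events.

- A resting node may *start* to rise.
- A rising node may *stop*.
- Whenever a rising node $j$ reaches the height of a resting node $i$ and there is a link $i\to j$, that link is reversed. We say that $j$ *passes* $i$.
- If $j$ and all nodes linked to it are resting, and $i\to j$ is the only stale link into $j$, then $j$ may *drop* to $i$. Its height becomes $\pi_i$, the link is reversed, and $j$ begins to rise.

Links become stale only through drops. A script is *legal* if

(a) no two events are simultaneous,

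(b) no stale link ever leads from a resting node to a rising node, and

(c) each node stops only at heights greater than all its earlier heights.

The events are to be carried out by the following pivots. In a drop, $\pi_j$ means the height beforehand.

| Event | Entering arc | Path | Units | Leaving arc |
|---|---|---|---|---|
| $j$ starts | new $(j,t)$, cost $\lambda-\pi_j$ | $sjt$ | 1 | the basic $(s,j)$ |
| $j$ stops | new $(s,j)$, cost $\pi_j$ | $sjt$ | 1 | the basic $(j,t)$ |
| $j$ passes $i$ | the link | $sijt$ | 2 | the link |
| $j$ drops to $i$, first pivot | new $(j,t)$, cost $\lambda-\pi_j$ | $sjt$ | 1 | the basic $(s,j)$ |
| second pivot | the link | $sijt$ | 1 | the basic $(j,t)$ |
| third pivot | new $(j,t)$, cost $\lambda-\pi_i$ | $sijt$ | 1 | the link |

The network of a script consists of the links, directed as they point at the beginning, the new arcs in the table, and an *initial arc* $(s,j)$ for each $j$, whose cost is the initial height of $j$. The capacity of a timing arc is the total flow which the table sends through it, including the pivot in which it leaves. An arc that never leaves is given any larger capacity.

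**Lemma 2:** Take the network of a legal script, with zero flow and the initial arcs basic. Then the standard rule makes the pivots in the table, with no tie among real arcs for entering or leaving.

**Proof:** Assume inductively that between events the real basic arcs are an arc $(s,j)$ of cost $\pi_j$ for each resting $j$, and an arc $(j,t)$ of cost $\lambda-\pi_j$ for each rising $j$. Assume also that each link is empty or full, and appears in $\mathcal N^f$ in the direction in which it points. Timing arcs that have left the basis are full. Their reversals enter $s$ or leave $t$, and so are never cut arcs.

The arcs $(s,j)$ are created in order of increasing cost, by (c). So are the arcs $(j,t)$, since $\lambda-\pi_j$ increases while $j$ rests, is constant while it rises, and jumps upward in a drop. Hence the cheapest timing arc at $j$ across the cut is the next one scheduled. Its price is the time of the next start, stop or drop of $j$.

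A link $i\to j$ is a cut arc only when $i$ rests and $j$ rises. By (b) it is then not stale, and its price $\pi_i+\lambda-\pi_j$ is the future time at which $j$ would reach $i$. By (a), the unique cheapest cut arc is the one belonging to the next event.

In the second pivot of a drop at time $\lambda$, the link $i\to j$ is the only cut arc with price below $\lambda$. In the third, $j$ is attached to $S$ through $i$, and no link at $j$ crosses the cut. The new arc has price $\lambda$ and all other prices are greater.

Finally, each timing arc carries positive flow in the pivot in which it is to leave, so it is not blocked earlier. A link is blocked after exactly two units. Thus the leaving arcs are as listed, and the assumptions hold again after the event. ⊠

## An Example

Take four inner nodes $1,2,3,4$, with a link between each pair. Their script is made of *rounds*.

A round takes resting heights $\pi$ to resting heights $\pi'$, all greater than any height reached before. Node $j$ rises for a time $\pi'_j-\pi_j$, and these time intervals have a common midpoint. We require every stale link to have a smaller, but still positive, gap in $\pi'$. Its tail then rises whenever its head does, so (b) holds and the same links are stale at the end. A round may open with a drop if the dropped node has the longest interval. In that case $\pi$ denotes the heights after the drop.

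In the next table, each set of heights is given up to a common additive constant. Links not listed as stale point downward.

| Drop | Stale links just after the drop (gaps) | Heights then reached $(\pi_1,\pi_2,\pi_3,\pi_4)$ | Comment |
|---|---|---|---|
| none | $1\to2$ (24) | $(0,\,24,\,22,\,23)$ | Initial position. |
| 2 to 1 | $2\to3$ (22), $2\to4$ (23) | $(20,\,0,\,21,\,22)$ | The error is copied. |
| 3 to 2 | $3\to1$ (20), $2\to4$ (22) | $(19,\,18,\,0,\,39)$ | The copies are separated. |
| 1 to 3 | $1\to2$ (18), $2\to4$ (21) | $(1,\,18,\,0,\,38)$ | They are put in series. |
| 2 to 1 | $2\to4$ (37) | $(34\tfrac12,\,0,\,33,\,36)$ | They are added. |

In each of the last four lines, the heights reached give the stale links smaller positive gaps than those listed. We carry out such a line in two rounds. The first opens with the drop and changes relative heights only slightly. It moves them a little toward the listed heights, and raises the dropped node a little further so that its interval is longest. This is allowed because the dropped node is no longer the head of a stale link. The second round goes from these *intermediate heights* to the listed ones.

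The last line is $3/2$ times the first, with nodes $2,4,3,1$ in the places of $1,2,3,4$. Three repetitions, suitably scaled and relabeled, restore the original labels and link directions and multiply relative heights by

$$\rho=27/8 .$$

We call these 24 rounds a *period*.

Let the true initial heights be $H+(0,24,22,23)$. In the first 23 rounds, raise the nodes by amounts independent of $H$. If $H$ is large, the last round can end at exactly $\rho$ times the initial heights. Choose $\lambda_0$ greater than the initial heights and large enough for the rounds to fit, with pauses between them, inside $(\lambda_0,\rho\lambda_0)$.

It remains to arrange (a). Measured from the midpoint of a round, the events of node $j$ occur at times $y-(\pi_j+\pi'_j)/2$, where $y$ is a starting or final height of some node. Events of one node occur at different heights. A coincidence between events of two nodes is a linear equation in which their intermediate heights have non-integer, hence non-zero, coefficients. All our other requirements on intermediate heights are strict inequalities, so a small change in them removes every coincidence.

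For $k=0,1,2,\dots$, let period $k$ be this period with all times and heights multiplied by $\rho^k$. The result is an infinite legal script.

**Observation 2:** The timing arcs other than the initial arcs fall into a fixed number of *families*. The arcs of a family are parallel and have the same capacity. There is one for each period, and that of period $k$ costs $\gamma\rho^k$, where $\gamma>0$ depends only on the family.

Let $\mathcal E_N$ be the network of this script with the arcs of periods after $N$ deleted. Let $v$ be the flow sent in periods $0,\dots,N$. The network has six nodes, $O(N)$ arcs and non-negative costs, and $v=O(N)$.

**Theorem 3:** In $\mathcal E_N$, let the first pivot from the Big-M start enter the initial arc $(s,2)$, whose price exceeds the least by 24. If all later pivots obey the standard rule, the loss is at least $24\rho^{N+1}$.

**Proof:** Every link except $1\to2$ points downward, and node 2 has already been reached. Any path completed to $t$ has price greater than $\lambda_0$. The next three pivots therefore enter the initial arcs to 1, 3 and 4, and Lemma 2 applies from then on.

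At the end of period $N$ the link $(1,2)$ is empty. The basic arc $(s,2)$ carries at least one unit, and the basic arc $(s,1)$ has room for at least one more. Rerouting a unit from $s2$ to $s12$ saves the gap, which is $24\rho^{N+1}$. ⊠

**Observation 3:** There is a constant $\mu>0$ such that, in each pivot of period $k$, the entering arc is cheaper than every other cut arc by at least $\mu\rho^k$. This follows by scaling from the absence of ties in period 0.

Thus after a bounded number of pivots, a tolerance of 24 leaves no choice. A rule which picks uniformly among the arcs within that tolerance follows the run of Theorem 3 with probability bounded away from zero.

## Replacing Parallel Arcs

Theorem 3 gains a constant factor per arc. To gain a power of $n$ per arc, we replace each family by a smaller network.

**Definition:** Consider $N$ parallel arcs from $u$ to $w$, of capacity $c$ and costs $y_1<\dots<y_N$. A *stand-in* for them is a network with entrance $u$ and exit $w$ which has the following properties.

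- Its costs are non-negative, every node can be reached from $u$, and no arc enters $u$ or leaves $w$.
- Its maximum flow is $Nc$, and its minimum cost flow is unique at every value.
- Between values $(k-1)c$ and $kc$, that flow changes along a single path $P_k$ of cost $y_k$.

Stand-ins with the same $N$ and $c$ may be joined in series, and their costs $y_k$ then add.

**Lemma 3:** Suppose the timing arcs of $\mathcal E_N$ are given new costs for which the conclusion of Lemma 2 still holds. Replace some disjoint sets of parallel non-initial timing arcs by stand-ins. Begin with zero flow, and let the real basic arcs be the initial arcs and, in each stand-in, a shortest path tree from the entrance to all nodes but the exit. Then, however ties are broken, the standard rule sends the same amounts at the same prices as before, with only degenerate pivots in between.

**Proof:** We maintain the following correspondence with a state of the original run. Unreplaced arcs have the same flow and the same basic status. Each stand-in carries the total flow of the arcs it replaces. Its basic arcs span it if one of those arcs is basic, and otherwise form two trees separating $u$ from $w$. Finally, it has node numbers of its own which give modified cost zero to its basic arcs and non-negative modified cost to all its arcs in $\mathcal N^f$. In particular its flow is optimal for its value. All this holds at the beginning.

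If the $k$-th replaced arc is basic, its flow is strictly between its bounds. The same is then true of every arc of $P_k$, so $P_k$ is the basic path through the stand-in. Hence the basic paths outside any given stand-in cost the same in both networks. They are unblocked in the direction from $s$ to $t$, by the choice of capacities.

Since $u=s$ or $w=t$, a stand-in contains cut arcs only when $u\in S$ and $w\notin S$. Its flow then has some value $kc$. Take a cheapest of its cut arcs, and raise its own node numbers on the side of $w$ until that arc has modified cost zero. All its modified costs stay non-negative. The resulting $u$-$w$ path therefore costs at most $y_{k+1}$ if $k<N$. If that path is unblocked, sending flow along it preserves optimality, so $k<N$ and the path is $P_{k+1}$.

Now consider a pivot. If the entering arc completes a blocked path inside a stand-in, the pivot is degenerate and the leaving arc lies on that path. The correspondence continues to hold with the same original state.

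Otherwise the entering arc represents an original cut arc and has the same price. By the bound just proved, no original cut arc is cheaper, so it represents the original entering arc. Each $P_k$ is blocked at value $kc$ and not before, since $y_{k+1}>y_k$ or $k=N$. The same amount is therefore sent, and the leaving arc is the original one or lies on the path representing it. Inside each stand-in, flow changes only on arcs of modified cost zero. The correspondence now holds with the next original state. ⊠

The next construction sends flow back and forth across a bridge, as in Zadeh's bad network [11] and the counter of Disser and Skutella [2]. Here its purpose is to produce $RL$ products from $O(R+L)$ arcs.

**Lemma 4:** Let $g_1,\dots,g_L\in\{-1,0,1\}$, let $\omega_1,\dots,\omega_R$ be real, and let $\beta>12\max|\omega_r|$. Put

$$k(r,l)=\begin{cases}(r-1)L+l,& r\text{ odd},\\ rL+1-l,& r\text{ even}.\end{cases}$$

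The $RL$ arcs of capacity 1 with costs $y_{k(r,l)}=k(r,l)\beta+g_l\omega_r$ have a stand-in with at most six nodes and $4R+L$ arcs, each costing at least $\beta/6$.

**Proof:** Let $L_\sigma$ be the number of $l$ with $g_l=\sigma$. Besides $u$ and $w$, take a node $b$ and a node $a_\sigma$ for each $\sigma$ with $L_\sigma>0$. Put $e_r=(\lfloor r/2\rfloor L+\tfrac14)\beta$. The arcs are as follows.

| For each | Arc | Capacity | Cost |
|---|---|---|---|
| $l$ | $(a_{g_l},b)$, called bridge $l$ | 1 | $(l-\tfrac12)\beta$ |
| odd $r$ | $(u,a_\sigma)$ | $L_\sigma$ | $e_r+\sigma\omega_r$ |
| odd $r$ | $(b,w)$ | $L$ | $e_r$ |
| even $r$ | $(u,b)$ | $L$ | $e_r$ |
| even $r$ | $(a_\sigma,w)$ | $L_\sigma$ | $e_r+\sigma\omega_r$ |

Unit $k(r,l)$ uses bridge $l$ and two arcs of index $r$. For odd $r$ it follows $u\,a_{g_l}b\,w$ and fills the bridge. For even $r$ it follows $u\,b\,a_{g_l}w$ and empties the bridge. Its cost is $y_{k(r,l)}$. After $RL$ units all arcs leaving $u$ are full.

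While unit $k(r,l)$ is being sent, consider the spanning tree formed by bridge $l$ and all arcs of index $r$. The bridges $l'<l$ and the arcs of index $r'<r$ are full. The other arcs outside the tree are empty. If all $\omega_r$ are zero, the modified costs relative to this tree are

- $(l'-l)\beta$ for bridge $l'$,
- $e_{r'}-e_r$ for an arc whose index $r'$ has the parity of $r$,
- $e_{r'}-e_r+(-1)^r(l-\tfrac12)\beta$ for an arc whose index $r'$ has the other parity.

Outside the tree, these are at most $-\beta/2$ on full arcs and at least $\beta/2$ on empty arcs. A simple cycle has at most six arcs, so restoring the $\omega_r$ changes none of these signs. The flow described is therefore the unique optimum at each value. ⊠

## Signed Sums

Putting these networks in series lets us form signed sums of a few weights. We need weights whose signed sums come close to every number in a very long range. The method, summing characters over subcubes, comes from work on coin weighing and threshold gates [7], [5]. Goldmann used Håstad's construction to obtain long geometrically decreasing sequences of signed sums (see [9]). We need a range without gaps, and give the short proof.

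**Lemma 5:** Let $0<\theta<1$, let $K=2^h$, and suppose $Q=\theta\sqrt K/2\ge2$. There is a vector $\xi\in\mathbb R^K$ such that for every $y\in[1,Q^{K/2}]$, some $g\in\{-1,0,1\}^K$ satisfies $|g\cdot\xi-y|\le\theta y$.

**Proof:** Index coordinates by $z\in\{-1,1\}^h$. Choose distinct subsets $I_1,\dots,I_{K/2}$ of $\{1,\dots,h\}$, each of size at most $h/2$, in order of non-increasing size. Put

$$\chi_i(z)=\prod_{j\in I_i}z_j,\qquad \xi(z)=\frac1K\sum_i Q^i\chi_i(z).$$

Fix $i$, and divide the cube into blocks on which the coordinates outside $I_i$ are constant. A block has at most $\sqrt K$ points. The sum of $\chi_i\chi_{i'}$ over a block vanishes unless $I_{i'}\supseteq I_i$, in which case $i'\le i$. So the sum of $\chi_i\xi$ over a block has absolute value at most $2Q^i/\sqrt K=\theta Q^{i-1}$. Over the whole cube the sum is $Q^i$.

Adding one block at a time, we obtain signed sums which go from 0 to $Q^i$ in steps of size at most $\theta Q^{i-1}$. This covers every $y$ in $[Q^{i-1},Q^i]$. ⊠

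## The Worst Case

**Theorem 4:** There is a constant $\kappa>0$ with the following property. For $\varepsilon>0$, all sufficiently large $m$, and $6\le n\le m$, there is a problem with at most $n$ nodes, at most $m$ arcs and non-negative costs, and a first pivot within $\varepsilon$ of the cheapest, such that every run which continues by the standard rule loses at least $n^{\kappa m}\varepsilon v$.

**Proof:** By scaling costs we may take $\varepsilon=24$.

We first alter $\mathcal E_N$. Replace each cost $\gamma\rho^k$ by $kB+\gamma x_k$, where $B\ge0$, $x_0=1$ and $|x_k-\rho^k|\le\theta\rho^k$. Add a constant $A\ge 0$ to every arc into $t$. We claim that the conclusion of Lemma 2 still holds if $\theta\le1/4$ is a small enough absolute constant.

The constant $A$ affects all competing prices equally. The coefficient of $B$ in a price is the sum of the periods of the two timing arcs on its path, with initial arcs counted in period 0. In period 0 the entering arc has coefficient 0. In period $k\ge1$, until all four nodes are first rising, it has coefficient $2k-1$ and no cut arc has less. Afterwards it has coefficient $2k$, and again no cut arc has less. So $A$ and $B$ reduce none of the margins in Observation 3.

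Costs still increase within each family, so only its first unused arc need be considered. In period $k$ that arc belongs to period $k$ or $k+1$. Using the numbers $x_k$ therefore changes each relevant price by $O(\theta\rho^k)$, which is less than $\mu\rho^k/2$ for small $\theta$. This proves the claim.

Fix this $\theta$. Take a large $K=2^h$ and the vector $\xi$ of Lemma 5, and let

$$L=\lfloor\log_\rho Q^{K/2}\rfloor=\Theta(K\log K).$$

For $l=1,\dots,L$, choose $g^{(l)}$ with $|g^{(l)}\cdot\xi-\rho^l|\le\theta\rho^l$. Take $R\ge L$ and $N=RL$, and put

$$x_{(r-1)L+l}=\rho^{(r-1)L}\,g^{(l)}\cdot\xi .$$

Consider periods $1,\dots,N$ of a family with constant $\gamma$. For each of the $K$ coordinates $z$, take two networks from Lemma 4, both with $\beta=B/(2K)$.

- The first has $g_l=g^{(l)}(z)$. Its $\omega_r$ is $\gamma\rho^{(r-1)L}\xi(z)$ for odd $r$ and zero for even $r$.
- The second has $g_l=g^{(L+1-l)}(z)$. Its $\omega_r$ is $\gamma\rho^{(r-1)L}\xi(z)$ for even $r$ and zero for odd $r$.

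Choose $B$ so large that Lemma 4 applies to all of these and $\beta/6$ exceeds the initial heights. In series, the $2K$ networks have costs $y_k=kB+\gamma x_k$. Multiply their capacities by that of the family. If the family enters $t$, append an arc of cost $A$ and sufficient capacity. This gives a stand-in. After every family is treated in this way, the network has $O(K)$ nodes and $O(KR)$ arcs.

Take $A$ greater than the total cost of the arcs not entering $t$. The first pivot enters the initial arc $(s,2)$, which still misses the least price by 24. The standard rule then reaches every other node before it augments to $t$. It reaches 1, 3 and 4 by their initial arcs, and within each stand-in it carries out Dijkstra's algorithm. Lemma 3 now applies. Rerouting one unit as in Theorem 3 shows that the loss is at least $24\rho x_N\ge25\rho^N$. Since $v=O(N)$,

$$\frac{\text{loss}}{\varepsilon v}\ \ge\ 2^{\Omega(N)}=K^{\Omega(KR)} .$$

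Finally, let $C$ be a large constant. Let $K$ be the largest power of 2 not exceeding $\min(n/C,\,m^{1/3})$, and let $R=\lfloor m/(CK)\rfloor$. If $n$ exceeds a suitable constant, then $K$ is large enough, $R\ge L$, and the network has at most $n$ nodes and $m$ arcs. Also $KR=\Omega(m)$ and $\log K=\Omega(\log n)$, which gives the result. For the remaining, bounded values of $n$, Theorem 3 gives $2^{\Omega(m)}=n^{\Omega(m)}$. ⊠

**Corollary 1:** For large $m$ and $6\le n\le m$, the worst ratio of the loss to $\varepsilon v$, over runs with error $\varepsilon$ on at most $n$ nodes and $m$ arcs, is $n^{\Theta(m)}$. Over connected networks with at most $m$ arcs and no parallel arcs, it is $m^{\Theta(m)}$.

**Proof:** Theorem 2 gives both upper bounds, and Theorem 4 the first lower bound. For the second, take $n=m$ in Theorem 4 and subdivide every arc except the links and initial arcs. Put its whole cost on the half which meets $s$ or $t$, if there is one, and otherwise on either half. Stand-ins remain stand-ins, and each subdivided arc of period 0 is a stand-in for a single arc. The proof is unchanged. ⊠

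## Relative Errors

One might hope that the loss is at least small compared with the optimal cost. For the path method with non-negative costs, the proof of Theorem 1 shows that paths within a factor $1+\varepsilon$ of the cheapest give a flow within that factor of optimal. Simplex has no such property.

**Theorem 5:** For all large $m$ there is a problem with at most $m$ arcs and non-negative costs on which a first pivot within a factor $1+2^{-\Omega(m)}$ of the cheapest, followed by the standard rule, gives a first flow of value $v$ costing $\Omega(m)$ times the optimum.

**Proof:** Take the script of $\mathcal E_N$, and let $X=24\rho^{N+1}$ be its final gap. All its heights and times are $O(X)$. Add $X$ to every height. Add a constant multiple of $X$ to every time, large enough that all times exceed all these heights.

Introduce nodes $p_1,q_1,\dots,p_N,q_N$, joined in this order by a directed path of links, and add a link $p_i\to2$ for each $i$. The new nodes rest from the beginning. Their heights decrease along the path and lie within $X/10$ below the final height of node 2. Node 2 thus passes each $p_i$ once, in its last round. Choose these heights, and the times below, so that no two events coincide. Extend the script as follows.

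1. Drop 2 to 1, opening a round in which every node rises by about $2X$ and node 2 rises most. Take the amounts so nearly equal that there are no passes. Each link $2\to p_i$ is now stale, with gap between $4X/5$ and $X$.
2. In quick succession, drop every $p_i$ to 2 and then start every $q_i$. Every $p$ is now more than $X/2$ below every $q$.
3. Wait for a time $2X$. Then, for $i=1,\dots,N-1$ at intervals of $X/4$, stop $q_i$ and immediately afterwards stop $p_i$.

The script is legal. In particular, the tail of each stale link $p_i\to q_i$ rises whenever its head does, and the wait ensures (c). Also, $p_{i+1}$ gains little more than $X/4$ on $q_i$ in step 3, and never reaches it. So no link of the path ever enters the basis, and we may give these links a very large capacity $W$. The last arcs $(s,p_1)$ and $(q_N,t)$ never leave the basis, and we give them spare capacity $W$. Both cost $O(X)$.

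Add a real arc $(s,t)$ of capacity $W$ whose cost is a time just after the last stop. This cost is $\Omega(NX)$. Let $v$ be the flow of the script plus $W$.

The first pivot enters $(s,2)$, with relative error at most $24/X$. The new links initially point downward, so the other initial arcs enter as in Theorem 3. The run follows the script and then sends $W$ units through the real arc $(s,t)$. These units could instead use the path $s\,p_1q_1\cdots p_Nq_N\,t$ at cost $O(X)$ each. For large $W$ the ratio to the optimum is $\Omega(N)$. The network has $O(N)$ arcs. ⊠

## Comparison with Dual Simplex

Zadeh's correspondence between Big-M Simplex and Dual Simplex rests on two facts. The most violated arc is the first to be blocked, and modified costs across the cut differ from prices by a constant. Neither fact depends on the signs of the modified costs.

Start Dual Simplex on $\mathcal E_N$ from the initial arcs together with the first arc into $t$. This basis is dual feasible to within 24. If the ratio test always takes the least modified cost, even a negative one, the method makes the pivots of Theorem 3 and suffers the same loss. The example thus gives a worst-case reason for the practice of refusing backward steps [3], [4], even when all bases are unimodular.

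## Negative Costs

Zadeh gave a small example in which negative costs make the methods choose different paths. One slightly negative arc is enough to produce the full growth found above.

**Corollary 2:** For $\varepsilon>0$, all sufficiently large $m$, and $6\le n\le m$, there is a problem with at most $n$ nodes and $m$ arcs which has no negative cycle and exactly one negative arc, of cost $-\varepsilon$. On it, every run of Big-M Simplex with the standard rule loses $n^{\Omega(m)}\varepsilon v$, while Out-of-Kilter loses at most $2(n-1)\varepsilon v$.

**Proof:** In the network of Theorem 4, before its costs are scaled, subtract 25 from the cost of every arc entering node 2 and add 25 to every arc leaving it. The link $(1,2)$ now costs $-25$. Every other arc entering node 2 previously cost at least $H+24$, so none of them becomes negative. Costs of cycles are unchanged, as are costs of paths from $s$ which do not end at 2.

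The initial arc $(s,2)$ now costs $H-1$ and is the cheapest arc leaving $s$, so the standard rule enters it first. All later prices are as before, and so is the loss. Scale the costs by $\varepsilon/25$. The bound for Out-of-Kilter is Theorem 1. ⊠
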